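\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Non-Convex Rates for Federated Averaging\\ in Continuous and Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) trains a shared model by periodically averaging the weights of clients that run stochastic gradient descent on their own data. Overman and Klabjan described its server weights by a stochastic differential equation (SDE) and proved convergence for non-convex losses with bounded gradients. We prove a sharper bound that holds for both the SDE and the algorithm. It needs only smooth client losses, bounded noise variance, and a global loss that is bounded below. We also prove lower bounds that hold even for adaptively chosen client learning rates in the stable range. The bounds determine the non-convex round complexity of FedAvg with plain averaging up to a universal constant, apart from one low-noise regime where a logarithmic factor remains. In particular, with exact gradients and similar client Hessians, reaching gradient norm $\eps$ takes $\Theta(\eps^{-4})$ rounds in the worst case. When the clients are nearly identical, local steps improve on gradient descent by a logarithmic factor and no more.
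\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data that stays with the clients. The basic algorithm is FedAvg \cite{mcmahan}. In each round, $Q$ clients start from the server weights and take $E$ steps of stochastic gradient descent (SGD) on their own losses, after which the server averages the results.

Because the losses differ, the clients drift apart within a round. Non-convex analyses control this drift by a global hypothesis: bounded gradients, bounded dissimilarity of the gradients, or a lower bound on every client loss. This leaves two questions. How fast does FedAvg converge when none of these is available? Can a better learning rate schedule improve the known rates?

Overman and Klabjan \cite{ok} introduced a continuous-time model that is well suited to general schedules. Their main non-convex theorem bounds the gradient norm along an SDE for the server weights. It assumes bounded gradients and constant noise covariance, and its connection to the algorithm rests on a normality assumption. We remove these hypotheses, improve the bound, and show that the resulting complexity is optimal.

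Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, $\sigma^2$ the noise variance, and $h\le1$ the server learning rate. Let $\zeta$ be the dissimilarity of the client gradients at the initial point and $\delta$ the rate at which it can grow with distance; $\delta=L$ is always valid. The complexity of reaching gradient norm $\eps$ is governed by
\begin{equation}\label{eq:T}
T_\eps=\frac{L\Delta}{\eps^2}\left[\frac1E+\frac{h\sigma^2}{QE\eps^2}+\frac{1}{\log(1+\eps/Z)}\right],
\qquad Z=\zeta+\frac{\delta\Delta}{\eps}+\frac{\sigma}{\sqrt E}.
\end{equation}

We make four contributions.
\begin{enumerate}
\item We prove one bound for both the SDE and FedAvg, with general schedules and no restriction on heterogeneity (Theorem \ref{thm:main}). Client drift enters through the integral of the cube of the learning rate, where \cite{ok} has the square.
\item We show that FedAvg with $h=1$ needs $O(T_\eps)$ rounds (Theorem \ref{thm:long}). This improves the best bounds known to us even in the classical case $\delta=0$.
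\item We prove matching lower bounds for all adaptive client learning rates in $[0,2/L]$ (Theorem \ref{thm:lower}). For FedAvg they match up to a constant outside one low-noise window, and up to a logarithm inside it. For the SDE they match whenever $\eps\le Z$.
\item We locate the threshold for learning rates proportional to $(t+1)^{-b}$. Convergence always holds for $1/2<b\le1$ and can fail for every $b<1/2$ (Corollary \ref{cor:decay} and Theorem \ref{thm:diverge}).
\end{enumerate}

Section \ref{sec:related} reviews earlier results, and Section \ref{sec:form} defines the two processes. Section \ref{sec:upper} contains the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:quad} gives the divergent example. All proofs are in Appendix \ref{app}.

\section{Related Work}\label{sec:related}
Orvieto and Lucchi \cite{orvieto} analyze SDE models of SGD by applying It\^o's formula to an energy function and sampling a random time. Overman and Klabjan \cite{ok} carry this method over to FedAvg. We use their SDE and their output rule.

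For the discrete algorithm with non-convex losses and uniformly bounded dissimilarity ($\delta=0$), the standard round complexity \cite{koloskova} is
\begin{equation}\label{eq:old}
O\left(\frac{L\Delta}{\eps^2}\left[1+\frac{\sigma^2}{QE\eps^2}+\frac{\zeta+\sigma/\sqrt E}{\eps}\right]\right);
\end{equation}
see also \cite{scaffold}. Luo et al.\ \cite{luo} replace the leading $1$ by $1/E+\rho/L$ for $\rho$-weakly convex losses. They also give refinements under higher-order smoothness, which we do not assume. Huang et al.\ \cite{huang} and Wang et al.\ \cite{wang} dispense with bounded dissimilarity, allow more general noise and, in \cite{wang}, allow partial participation. Their bounds depend on the gap between the infimum of the global loss and the mean of the infima of the client losses. That gap can be infinite in our setting.

The convex theory is more complete. Lower bounds for constant learning rates appear in \cite{woodworth,glasgow,patel24}. Patel et al.\ \cite{patel26} recently proved that similar Hessians make local steps effective for convex losses, as conjectured in \cite{patel24}. They bound the dissimilarity along the trajectory by a self-bounding recursion for the iterate error. Our upper bounds use the same principle, but have no minimizer to measure distance from, so we control the distance traveled by the decrease of the loss. The analogous problem for serial SGD, with variance growing with distance, is treated by Wu \cite{wu} and Fazla et al.\ \cite{fazla}.

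Sharp non-convex rates under Hessian similarity are known for a variant of SCAFFOLD \cite{tovmasyan}. We know of no such result for FedAvg. Our lower bounds use the usual rescaling of a normalized hard function \cite{carmon}, and we quote \cite{arjevani} for the statistical term of the discrete algorithm. The use of noise orthogonal to the iterate is inspired by the SGD lower bounds of Drori and Shamir \cite{drori}.

\section{Continuous-Time and Discrete Formulations}\label{sec:form}
The global loss is $F=\sum_{k=1}^Qp_kF^k$ on $\RR^d$, where $p_k\ge0$ and $\sum_kp_k=1$. We put $\kappa=\sum_kp_k^2$, which is $1/Q$ for equal weights. A round started at $w$ with client learning rate $\eta$ computes
\[
w_0^k=w,\qquad w_{i+1}^k=w_i^k-\eta\big(\nabla F^k(w_i^k)+\xi_i^k\big),\qquad 0\le i<E,
\]
where $\xi_i^k$ is the gradient noise. The averaged displacement is $A=\sum_kp_k(w_E^k-w)$. Denote its mean by $M(w,\eta)$ and its covariance by $V(w,\eta)$.

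Fix a deterministic initial point $W_0$, a server learning rate $h\in(0,1]$, and a schedule $\eta(t)$. \emph{FedAvg} is the recursion
\begin{equation}\label{eq:disc}
W_{t+h}=W_t+hA_t,\qquad t\in\{0,h,2h,\dots\},
\end{equation}
where $A_t$ comes from a round started at $W_t$ with rate $\eta(t)$. For this process, $W_t$ and $\eta(t)$ are held constant between grid points, and time horizons are multiples of $h$. We call the case $h=1$ \emph{plain FedAvg}; there, time counts rounds.

The \emph{SDE} of \cite{ok}, with $\eta_0\equiv1$ as in their non-convex theorem, is
\begin{equation}\label{eq:sde}
dW_t=M(W_t,\eta(t))\,dt+\sqrt h\,V(W_t,\eta(t))^{1/2}\,dB_t.
\end{equation}
Our statements about \eqref{eq:sde} apply to every weak solution. Since we treat \eqref{eq:disc} directly, we never need $A$ to be normal. We write
\[
\gamma(t)=E\eta(t),\qquad \Gamma(t)=\int_0^t\gamma(s)\,ds .
\]

\section{Convergence Proofs}\label{sec:upper}
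\begin{assumption}\label{as:smooth}
Each $\nabla F^k$ is $L$-Lipschitz, and $F(W_0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past, the noises $\xi_i^1,\dots,\xi_i^Q$ are independent. The law of $\xi_i^k$ depends only on $k$ and $w_i^k$, and it has mean zero and $\EE\|\xi_i^k\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:het}
For all $w$,
\[
H(w):=\Big(\sum_kp_k\|\nabla F^k(w)-\nabla F(w)\|^2\Big)^{1/2}\le\zeta+\delta\|w-W_0\|.
\]
\end{assumption}

Assumption \ref{as:het} only names two constants. Since a variance is at most a second moment, Assumption \ref{as:smooth} implies it with $\zeta=H(W_0)$ and $\delta=L$. Hessian similarity, meaning that each $\nabla F^k-\nabla F$ is $\delta$-Lipschitz, implies it with $\zeta=H(W_0)$ and that $\delta$. Uniformly bounded dissimilarity is the case $\delta=0$.

\subsection{General learning rates}
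\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, and let the schedule be deterministic with $0<\gamma(s)\le1/(4L)$. Let $W$ be FedAvg \eqref{eq:disc} or the SDE \eqref{eq:sde}, and draw $\tilde t\in[0,t]$ independently with density $\gamma(\cdot)/\Gamma(t)$. Then
\[
\EE\|\nabla F(W_{\tilde t})\|^2\le\frac{e^{\Psi(t)}}{\Gamma(t)}
\left[3\Delta+\frac{5hL\kappa\sigma^2}{E}\int_0^t\gamma(s)^2ds+6L^2\Big(\zeta^2+\frac{\sigma^2}{E}\Big)\int_0^t\gamma(s)^3ds\right],
\]
where $\Psi(t)=11L\delta^2\int_0^t\gamma(s)^3\big(1+L\Gamma(s)\big)ds$.
\end{theorem}
\begin{proof}
See Section \ref{pf:main}.
\end{proof}

To compare with \cite[Theorem 4.5]{ok}, suppose that all gradients have norm at most $G$. We may then take $\zeta=G$ and $\delta=0$, so that $\Psi=0$. Their drift term is of order $LG(G+\sigma)\int\gamma^2/\Gamma$, and ours carries an additional factor of order at most $L\gamma$ under the integral. Our diffusion term also shows the speedup $\kappa/E$ explicitly. The only added requirement is $\gamma\le1/(4L)$, and for a larger constant rate their bound already exceeds $G^2/8$.

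\begin{corollary}\label{cor:decay}
In Theorem \ref{thm:main}, if $\gamma$ is non-increasing and $\int_0^\infty\gamma^2<\infty$, then $\EE\|\nabla F(W_{\tilde t})\|^2=O(1/\Gamma(t))$. For $\gamma(t)=\gamma_0(t+1)^{-b}$ this is $O(t^{b-1})$ when $1/2<b<1$, and $O(1/\log t)$ when $b=1$. If $\delta=\sigma=0$, the choice $b=1/3$ gives $O(t^{-2/3}\log t)$.
\end{corollary}

The best rate obtained in \cite{ok} for these schedules is $O(t^{-1/2}\log t)$, even without noise. A constant rate gives the next bound, with $Z$ as in \eqref{eq:T}.

\begin{corollary}\label{cor:const}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, let $\eps^2\le L\Delta$, and let
\[
t\ge600\,\frac{L\Delta}{\eps^2}\left[1+\frac{h\kappa\sigma^2}{E\eps^2}+\frac Z\eps\right].
\]
With $\gamma\equiv12\Delta/(\eps^2t)$, both processes satisfy $\EE\|\nabla F(W_{\tilde t})\|^2\le\eps^2$.
\end{corollary}
\begin{proof}
Both corollaries are derived in Section \ref{pf:cor}.
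\end{proof}

\subsection{Long rounds}
When $Z$ is much smaller than $\eps$, plain FedAvg can use rounds with $L\gamma\gg1$. As is usual \cite{stich,koloskova,luo}, we then consider the averages $\bar w_{r,i}=\sum_kp_kw_i^k$ after $i$ steps of round $r$. Returning one of them, with its index drawn in advance, costs one extra averaging. Let $\rho\in(0,L]$ be such that every $F^k+\frac\rho2\|\cdot\|^2$ is convex. The choice $\rho=L$ is always valid.

\begin{theorem}\label{thm:long}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold and let $\eps^2\le L\Delta$. Run plain FedAvg for
\[
R\ge\frac{8\Delta}{\eps^2}\max\left\{\frac{2L}{E},\ \frac{4L\kappa\sigma^2}{E\eps^2},\ \frac{20\rho}{\log\big(1+\rho\eps/(LZ)\big)}\right\}
\]
rounds with $\eta=8\Delta/(\eps^2ER)$, reading the last entry as $0$ if $Z=0$. Then
\[
\frac1{RE}\sum_{r=0}^{R-1}\sum_{i=0}^{E-1}\EE\|\nabla F(\bar w_{r,i})\|^2\le\eps^2 .
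\]
In particular, $\lceil160\,T_\eps\rceil$ rounds suffice for equal weights.
\end{theorem}
\begin{proof}
See Section \ref{pf:long}.
\end{proof}

Since $1/\log(1+x)\le1+1/x$, the case $\delta=0$ recovers \eqref{eq:old} and the weakly convex bound of \cite{luo}. It improves both by an unbounded factor as $Z/\eps\to0$ and $E\to\infty$.

\section{On the Optimality of the Rates}\label{sec:lower}
A \emph{strategy} chooses client learning rates in $[0,2/L]$, the stable range of gradient descent, and an output $\hat w$. For the SDE, $\eta(\cdot)$ may be any progressively measurable process, and $\hat w$ may be any point of the path up to time $t$. For plain FedAvg with $R\ge1$ rounds, the rate of each round may depend on all stochastic gradients seen earlier and on independent randomness. The output is one of the points $\bar w_{r,i}$ with $r<R$ and $i\le E$, selected at the end from the same kind of information.

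We put $\zeta_\eps=\zeta+\delta\Delta/\eps$ and single out the window
\begin{equation}\label{eq:window}
\zeta_\eps<\sigma/\sqrt E<\eps/2 .
\end{equation}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $Q$ be even, $p_k=1/Q$, $E\ge2$, $0\le\delta\le L$ and $\eps^2\le cL\Delta$. In each of the following cases, every strategy has $\EE\|\nabla F(\hat w)\|^2>\eps^2$ on some problem satisfying Assumptions \ref{as:smooth}--\ref{as:het}:
\begin{enumerate}
\item[(i)] the SDE with $t\le cT_\eps-1$, outside the window \eqref{eq:window};
\item[(ii)] plain FedAvg with $R\le cT_\eps$, outside the window;
\item[(iii)] plain FedAvg with $R\le cT_\eps/\log(QL\Delta/\eps^2)$, inside the window.
\end{enumerate}
The problem can be chosen so that each $\nabla F^k-\nabla F$ is $\delta$-Lipschitz.
\end{theorem}
\begin{proof}
See Sections \ref{pf:gate} and \ref{pf:lower}.
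\end{proof}

In the main hard instance, the server travels along a ridge. In each round the clients fall off on opposite sides, where a periodic term stops their progress, and averaging returns them to the ridge. The progress in a round is therefore limited by the time needed to fall, whatever the learning rate.

Theorem \ref{thm:lower} matches Theorem \ref{thm:long} with $\rho=L$. It also matches Corollary \ref{cor:const} for the SDE when $\eps\le Z$, a condition that excludes the window. With exact gradients the window is empty, and the round complexity of plain FedAvg is
\[
\Theta\left(1+\frac{L\Delta}{\eps^2\,\min\{E,\ \log(1+\eps/\zeta_\eps)\}}\right).
\]
For $\eps\le\zeta_\eps$ this equals
\[
\Theta\left(\frac{L\Delta\zeta}{\eps^3}+\frac{L\delta\Delta^2}{\eps^4}\right).
\]
So the classical $\eps^{-3}$ term is necessary even for identical Hessians, and every $\delta>0$ eventually forces the exponent $4$. Gradient descent needs $O(L\Delta/\eps^2)$ rounds. Local steps improve on this order only when $\zeta\ll\eps$ and $\delta\ll\eps^2/\Delta$, and then only logarithmically. This contrasts with the polynomial gains for convex losses \cite{patel26}.

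The lower bounds concern server learning rates $h\le1$. A large server rate with a tiny client rate turns FedAvg into minibatch SGD \cite{scaffold,woodworth}, which has no client drift.

\section{Analysis of a Quadratic Perturbation}\label{sec:quad}
With bounded gradients, every exponent $0<b\le1$ gives convergence \cite{ok}. This fails for general smooth losses. Let $F(w)=w^2/2$ for $|w|\le1$ and $F(w)=|w|-1/2$ otherwise. Consider two equally weighted clients with losses $F(w)\pm w^2/2$, exact gradients and $E=2$, so that $L=2$.

\begin{theorem}\label{thm:diverge}
Let $\gamma(t)=\gamma_0(t+1)^{-b}$ with $0<\gamma_0\le1/8$ and $0\le b<1/2$. If $W_0$ is large enough, both \eqref{eq:disc} and \eqref{eq:sde} satisfy $W_t\to\infty$ and $F'(W_t)=1$ for all $t$.
\end{theorem}
\begin{proof}
See Section \ref{pf:div}.
\end{proof}

Hence the factor $e^{\Psi}$ cannot be deleted from Theorem \ref{thm:main}, and the threshold $1/2$ in Corollary \ref{cor:decay} cannot be lowered.

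\section{Conclusion}
FedAvg and its SDE find approximate stationary points of smooth non-convex losses with no restriction on heterogeneity. The cost is set by the dissimilarity at distance $\Delta/\eps$ from the initial point. Wherever our bounds match, a tuned constant learning rate is optimal up to a constant among all adaptive schedules in $[0,2/L]$. We have not determined the logarithmic factor in the window \eqref{eq:window}, the complexity of the SDE for $\eps\gg Z$, or the sharp dependence on $\rho$ for $\rho\ll L$.

\section*{Impact Statement}
The results are worst-case guarantees for an existing algorithm, and we foresee no specific societal risk arising from them.

\appendix
\section{Proofs}\label{app}
For a family $Y=(Y^k)_k$ of random vectors, write $\|Y\|_*=(\sum_kp_k\EE\|Y^k\|^2)^{1/2}$. We begin with a client drift estimate of a standard type.

\begin{lemma}\label{lem:round}
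If $0<L\gamma\le1/4$, a round started at $w$ has $A=-\gamma(\nabla F(w)+\beta+\bar\xi)$, where $\EE\bar\xi=0$, $\EE\|\bar\xi\|^2\le\kappa\sigma^2/E$, and
\[
\EE\|\beta\|^2\le\tfrac{16}{9}L^2\gamma^2\big(\|\nabla F(w)\|^2+H(w)^2+\sigma^2/E\big).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:round}}
Set
\[
\bar\xi=\frac1E\sum_{i<E}\sum_kp_k\xi_i^k,\qquad
\beta=\frac1E\sum_{i<E}\sum_kp_k\big(\nabla F^k(w_i^k)-\nabla F^k(w)\big).
\]
The noises are centered and pairwise orthogonal in $L^2$, which gives the claims about $\bar\xi$. Next,
\[
w_i^k-w=-\eta\Big(i\nabla F^k(w)+\sum_{j<i}\xi_j^k\Big)-\eta\sum_{j<i}\big(\nabla F^k(w_j^k)-\nabla F^k(w)\big).
\]
We have $\sum_kp_k\|\nabla F^k(w)\|^2=\|\nabla F(w)\|^2+H(w)^2$. Hence the finite number $u=\max_{i\le E}\|w_i-w\|_*$ satisfies
\[
u\le\gamma\big(\|\nabla F(w)\|^2+H(w)^2+\sigma^2/E\big)^{1/2}+L\gamma u .
\]
Solve for $u$ and use $\EE\|\beta\|^2\le L^2u^2$, which follows from Jensen's inequality. \qed

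\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
At a point $w$ and rate $\gamma$, define
\[
\mathcal B=\langle\nabla F,M\rangle+\frac{hL}2\big(\|M\|^2+\Tr V\big),\qquad
\mathcal D=\gamma\|\nabla F\|^2+\frac{\|M\|^2}{\gamma}+hL\Tr V .
\]
A subscript $s$ denotes evaluation at $(W_s,\gamma(s))$. Put $S(t)=\int_0^t\EE\mathcal D_s\,ds$.

\paragraph{Two properties shared by the processes.} We claim that
\begin{gather}
\EE F(W_t)-F(W_0)\le\int_0^t\EE\mathcal B_s\,ds,\label{eq:P1}\\
\EE\Big\|W_t-W_0-\int_0^tM_s\,ds\Big\|^2=h\int_0^t\EE\Tr V_s\,ds.\label{eq:P2}
\end{gather}
By Lemma \ref{lem:round}, $\|M\|^2+\Tr V\le C(1+\|w\|^2)$ for a problem-dependent $C$. Thus $\EE\sup_{s\le t}\|W_s\|^2<\infty$ for both processes, and $S(t)$ is finite.

For FedAvg, \eqref{eq:P1} is the smoothness inequality summed over rounds, and \eqref{eq:P2} is orthogonality of martingale increments. For the SDE, \eqref{eq:P2} is the It\^o isometry. To obtain \eqref{eq:P1}, apply It\^o's formula to a symmetric mollification of $F$. Its Hessian has norm at most $L$, so the second-order term is at most $\frac{hL}{2}\Tr V$. The stochastic integral has mean zero by the moment bound and the Burkholder--Davis--Gundy inequality. The mollifications and their gradients converge uniformly to $F$ and $\nabla F$, so \eqref{eq:P1} follows.

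\paragraph{A pointwise inequality.} Since $M=-\gamma(\nabla F+\EE\beta)$,
\[
\langle\nabla F,M\rangle=-\frac\gamma2\|\nabla F\|^2-\frac{\|M\|^2}{2\gamma}+\frac\gamma2\|\EE\beta\|^2 .
\]
Also $\Tr V\le2\gamma^2(\EE\|\beta\|^2-\|\EE\beta\|^2+\kappa\sigma^2/E)$. Using $hL\gamma\le1/4$ and then Lemma \ref{lem:round}, we get
\begin{align}
3\mathcal B+\mathcal D
&=-\frac\gamma2\|\nabla F\|^2-\frac{1-3hL\gamma}{2\gamma}\|M\|^2+\frac{3\gamma}2\|\EE\beta\|^2+\frac{5hL}{2}\Tr V\nonumber\\
&\le-\frac\gamma2\|\nabla F\|^2+\frac{3\gamma}2\EE\|\beta\|^2+\frac{5hL\kappa\sigma^2}{E}\gamma^2\nonumber\\
&\le\frac83L^2\gamma^3\Big(H^2+\frac{\sigma^2}E\Big)+\frac{5hL\kappa\sigma^2}{E}\gamma^2.\label{eq:point}
\end{align}

\paragraph{Closing the estimate.} Let $\underline s=s$ for the SDE and $\underline s=h\lfloor s/h\rfloor$ for FedAvg. By \eqref{eq:P2} and the Cauchy--Schwarz inequality,
\[
\EE\|W_s-W_0\|^2\le2\Gamma(s)\int_0^{\underline s}\frac{\EE\|M_u\|^2}{\gamma(u)}du+2h\int_0^{\underline s}\EE\Tr V_u\,du
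\le2\Big(\Gamma(s)+\frac1L\Big)S(\underline s).
\]
Therefore $\EE H(W_s)^2\le2\zeta^2+4\delta^2(\Gamma(s)+1/L)S(\underline s)$.

By \eqref{eq:P1}, $S(\underline t)\le3\Delta+\int_0^{\underline t}\EE(3\mathcal B_s+\mathcal D_s)ds$. Let $N(t)$ be the bracket in the theorem. Inserting \eqref{eq:point} gives, for every $t\ge0$,
\[
S(\underline t)\le N(t)+11L\delta^2\int_0^t\gamma(s)^3\big(1+L\Gamma(s)\big)S(\underline s)\,ds .
\]
Since $N$ is non-decreasing, Gr\"onwall's inequality yields $S(\underline t)\le N(t)e^{\Psi(t)}$. At the horizon, $\underline t=t$ and $\Gamma(t)\EE\|\nabla F(W_{\tilde t})\|^2\le S(t)$. \qed

\subsection{Proofs of Corollaries \ref{cor:decay} and \ref{cor:const}}\label{pf:cor}
If $\gamma$ is non-increasing, then $\gamma(s)\Gamma(s)\le\int_0^s\gamma^2$, so $\int_0^\infty\gamma^3\Gamma\le(\int_0^\infty\gamma^2)^2$. For square-integrable $\gamma$, both $\Psi$ and $N$ are therefore bounded. If $\delta=\sigma=0$ and $b=1/3$, then $\Psi=0$, $N(t)=O(\log t)$ and $\Gamma(t)=\Theta(t^{2/3})$. This proves Corollary \ref{cor:decay}.

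In Corollary \ref{cor:const}, $\Gamma=\Gamma(t)=12\Delta/\eps^2$ and
\[
L\gamma\le\frac1{50}\min\Big\{1,\ \frac{E\eps^2}{h\kappa\sigma^2},\ \frac\eps Z\Big\}.
\]
Since $L\Gamma\ge2$ and $\delta\Gamma\le12Z/\eps$,
\[
\Psi(t)=11L\delta^2\gamma^2\big(\Gamma+L\Gamma^2/2\big)\le11(L\gamma\,\delta\Gamma)^2\le11(12/50)^2<\log2 .
\]
The bound of Theorem \ref{thm:main} is thus at most $2(\frac14+\frac1{10}+\frac6{2500})\eps^2<\eps^2$. \qed

\subsection{Proof of Theorem \ref{thm:long}}\label{pf:long}
Number the local steps consecutively by $0\le n<RE$. Put $\gamma=E\eta$ and $\Gamma=R\gamma=8\Delta/\eps^2$. The hypothesis on $R$ gives
\begin{equation}\label{eq:steps}
L\eta\le\tfrac12,\qquad L\eta\kappa\sigma^2\le\tfrac14\eps^2,\qquad L\gamma e^{\rho\gamma}Z\le\tfrac1{20}\eps .
\end{equation}
For the last inequality, assume $Z>0$, let $x=\rho\eps/(LZ)$, and note that
\[
\rho\gamma e^{\rho\gamma}\le\tfrac12(e^{2\rho\gamma}-1)\le\tfrac12\big((1+x)^{1/10}-1\big)\le x/20.
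\]
Define
\[
\bar g_n=\sum_kp_k\nabla F^k(w_n^k),\qquad d_n=\|w_n-\bar w_n\|_*,\qquad D=\max_n\big(\EE\|\bar w_n-W_0\|^2\big)^{1/2}.
\]
Then $D<\infty$ and $(\EE H(\bar w_n)^2)^{1/2}\le\bar H:=\zeta+\delta D$.

\paragraph{Disagreement between clients.} As in \cite{luo}, we use that $\Phi_k(w)=w-\eta\nabla F^k(w)$ is $(1+\eta\rho)$-Lipschitz. This holds because its Jacobian has spectrum in $[0,1+\eta\rho]$ almost everywhere. Within a round,
\[
w_{n+1}^k-\big(\bar w_n-\eta\nabla F(\bar w_n)\big)
=\Phi_k(w_n^k)-\Phi_k(\bar w_n)-\eta\big(\nabla F^k(\bar w_n)-\nabla F(\bar w_n)\big)-\eta\xi_n^k .
\]
The weighted mean minimizes the weighted squared distance, and the noise is conditionally centered. Hence
\[
d_{n+1}^2\le\big((1+\eta\rho)d_n+\eta\bar H\big)^2+\eta^2\sigma^2.
\]
Each round starts with $d_n=0$. By induction, $d_n\le(1+\eta\rho)^i(i\eta\bar H+\sqrt i\,\eta\sigma)$ after $i$ steps of a round. So for all $n$,
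\begin{equation}\label{eq:cons}
d_n\le\gamma e^{\rho\gamma}\big(\zeta+\sigma/\sqrt E+\delta D\big).
\end{equation}

\paragraph{Descent and distance.} Averaging does not change $\bar w_n$, so $\bar w_{n+1}=\bar w_n-\eta\bar g_n-\eta\sum_kp_k\xi_n^k$ for every $n$. Smoothness, $L\eta\le1/2$ and $\EE\|\bar g_n-\nabla F(\bar w_n)\|^2\le L^2d_n^2$ give
\[
\EE F(\bar w_{n+1})\le\EE F(\bar w_n)-\frac\eta2\EE\Big[\|\nabla F(\bar w_n)\|^2+\frac12\|\bar g_n\|^2\Big]+\frac\eta2L^2d_n^2+\frac{L\eta^2\kappa\sigma^2}2 .
\]
Define $u\ge0$ by
\[
u^2\eps^2=\frac1{RE}\sum_n\EE\Big[\|\nabla F(\bar w_n)\|^2+\frac12\|\bar g_n\|^2\Big].
\]
Summing over $n$ and using \eqref{eq:steps}, we obtain $u^2\le\frac12+L^2\max_nd_n^2/\eps^2$.

The Cauchy--Schwarz inequality, orthogonality of the noises, and $L\Gamma\ge8$ give
\[
D\le\sqrt2\,\Gamma\eps u+\sqrt{\Gamma\eta\kappa\sigma^2}\le\Gamma\eps\Big(\sqrt2\,u+\frac1{2\sqrt{L\Gamma}}\Big)\le\frac\Delta\eps(12u+2).
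\]
By \eqref{eq:steps} and \eqref{eq:cons}, $Ld_n\le\eps(12u+2)/20$. Hence $u^2\le\frac12+(12u+2)^2/400$. If $u>1$, the right side is at most $0.5+0.49u^2<u^2$, a contradiction. So $u\le1$. \qed

\subsection{Lemmas for the lower bound}\label{pf:gate}
\paragraph{Normalization.} Put $\ell=100\eps/L$ and $X=L\Delta/(600\eps^2)$. By decreasing $c$, we may assume that $X$ exceeds any given universal constant. We construct $50$-smooth functions $f^k$ whose average $f$ has initial gap at most $3X$, and set $F^k(w)=2\eps\ell f^k(w/\ell)$. Then Assumption \ref{as:smooth} holds and $\|\nabla F(w)\|=2\eps\|\nabla f(w/\ell)\|$.

In the variable $w/\ell$, both processes run on the $f^k$ with learning rate $\alpha=\eta L/50\le1/25$. Assumptions \ref{as:noise} and \ref{as:het} hold if the normalized problem satisfies them with
\[
\hat\sigma=\frac{\sigma}{2\eps},\qquad\hat\zeta=\frac{\zeta}{2\eps},\qquad\hat\delta=\frac\delta L\le1 .
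\]

Define $\psi$ on $\RR$ and $\chi$ on $[0,\infty)$ by $\psi(0)=\chi(0)=0$ and
\[
\psi'(x)=\min\{1,(X+1-x)_+\},\qquad\chi'(r)=\min\{r,(2-r)_+\}.
\]
Thus $\psi\le X+\frac12$, $0\le\chi\le1$, and $\chi(r)\ge\frac12$ for $r\ge1$. In our instances, the first coordinate is the same on all clients and obeys
\begin{equation}\label{eq:x}
x_{i+1}=x_i+\alpha\big(\psi'(x_i)-8\chi_i\sin x_i\big),\qquad\chi_i\in[0,1].
\end{equation}
We say that a round \emph{closes by time $\tau>0$} if $\chi_i\ge\frac12$ for all $i<E$ with $i\alpha\ge\tau$. Let $J=\bigcup_{j\in\mathbb Z}[2\pi j+1,2\pi j+2]$.

\begin{lemma}\label{lem:gate}
Suppose $E\ge2$ and the round closes by time $\tau$.
\begin{enumerate}
\item[(a)] $x_i\le x_0+9\tau+7$ for all $i\le E$.
\item[(b)] If $\tau\le1/4$, $u\in J$ and $x_0\le u$, then $x_E\le u+2\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\alpha>0$. For fixed $\chi_i$, the right side of \eqref{eq:x} is non-decreasing in $x_i$, because $9\alpha\le1$. So if $\sin v\ge\frac12$ and $x_i\le v$, then
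\begin{equation}\label{eq:mono}
x_{i+1}\le v+\alpha,\qquad\text{and}\qquad x_{i+1}\le v-\alpha\ \text{ if }\chi_i\ge\tfrac12 .
\end{equation}
Let $n=\lceil\tau/\alpha\rceil$. The first $n$ steps advance by at most $9(\tau+\alpha)$. By \eqref{eq:mono}, later steps cannot pass the next point $v$ with $\sin v=1$. Since $9\alpha+2\pi<7$, this proves (a).

For (b), note that $\sin\ge\frac12$ on $[u,u+\frac12]$. If $\alpha\le\tau$, then $n\alpha\le2\tau\le\frac12$, and \eqref{eq:mono} gives $x_i\le u+\min\{i,n\}\alpha\le u+2\tau$. If $\alpha>\tau$, then $n=1$. In this case \eqref{eq:mono} gives $x_1\le u+\alpha$ and then $x_i\le u$ for all $i\ge2$.
\end{proof}

\begin{lemma}\label{lem:cross}
Suppose the server's first coordinate follows $x(t+1)=x_E$ or $\dot x(t)=x_E-x(t)$, where $x_E$ comes from \eqref{eq:x} with $x_0=x(t)$. Assume that $9\tau+8\le X/4$, that $x(t_0)\le X/2$, and that every round started at a time $t\ge t_0$ closes by time $\tau$. Then all rounds started in $[t_0,t_0+X/(160\tau)]$ satisfy $\max_{i\le E}x_i\le X$.
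\end{lemma}
\begin{proof}
By Lemma \ref{lem:gate}(a), it suffices to show $x(t)\le3X/4$ on this time interval. If $\tau>1/4$, the server advances by at most $9\tau+7\le37\tau$ per unit time, which is enough.

Let $\tau\le1/4$. For large $X$, the interval $[X/2,3X/4]$ contains at least $X/30$ components of $J$. By Lemma \ref{lem:gate}(b), getting from the left of a component to its right takes time at least $1/(2\tau)$. In the discrete case the crossing overshoots by at most $1/2$, so it ends to the left of the next component. The crossing times therefore add up to at least $X/(60\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
Call $T$ a \emph{barrier} if every strategy has $\EE\|\nabla F(\hat w)\|^2>\eps^2$ on some admissible problem whenever $t\le T-1$ (SDE) or $R\le T$ (plain FedAvg). Every $T<1$ is vacuously a barrier. When proving that $X/(160\tau)$ is a barrier, we may therefore assume $9\tau+8\le X/4$. Below, $c$ and $C$ are universal constants that may change from line to line, and
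\[
\nu=\frac{\hat\sigma}{\sqrt E}=\frac{\sigma}{2\eps\sqrt E}.
\]

\paragraph{Step 1: $25X/E$ is a barrier.}
Take $f^k(x)=-\psi(x)$ with exact gradients, starting at $0$. A round advances by at most $E/25$, and $|f'|=1$ on $(-\infty,X]$.

\paragraph{Step 2: $cX/\log(1+\eps/\zeta_\eps)$ is a barrier if $\zeta_\eps>0$.}
Start at the origin of $\RR^3$ and use exact gradients. Give half of the clients $f^+$ and the other half $f^-$, where
\[
f(x,y,z)=-\psi(x)-\psi(z)-\chi(|y|)(9+8\cos x),\qquad f^\pm=f\mp y(\hat\zeta+\hat\delta z).
\]
The initial gap is at most $2X+18\le3X$. The gradients are locally Lipschitz, and the absolute row sums of the Hessians are at most $26$ almost everywhere, so $f^\pm$ are $50$-smooth. The differences $\nabla f^\pm-\nabla f=\mp(0,\hat\zeta+\hat\delta z,\hat\delta y)$ are $\hat\delta$-Lipschitz and have norm $\hat\zeta$ at the origin. The problem is therefore admissible.

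Consider a round started at $(x,0,z)$ with $z\ge0$. The two groups of clients are mirror images in $y$. Their first coordinate follows \eqref{eq:x} with $\chi_i=\chi(|y_i|)$. For the $+$ clients,
\[
y_{i+1}=y_i+\alpha\big[\chi'(y_i)(9+8\cos x_i)+\hat\zeta+\hat\delta z_i\big],\qquad
z_{i+1}=z_i+\alpha\big[\psi'(z_i)+\hat\delta y_i\big].
\]
Both sequences are nonnegative and non-decreasing, and $z_i\ge\min\{z+i\alpha,X\}$. Consequently the server stays in $\{y=0,\ z\ge0\}$, and its $z$-coordinate never decreases. For the SDE this uses that $V=0$ and that $M$ is Lipschitz uniformly in $\alpha$. Every possible output thus has $y=0$, and it has $\partial_xf=-1$ if $x\le X$.

Put
\[
z_*=X/36,\qquad m=\hat\zeta+\hat\delta z_*,\qquad\tau=2\log(1+1/m).
\]
If $z_i\ge z_*$ and $y_i\le1$, then $y_{i+1}+m\ge(1+\alpha)(y_i+m)$. Since $(1+\alpha)^i\ge e^{i\alpha/2}$, a round started with $z\ge z_*$ closes by time $\tau$.

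A round started with $z<z_*$ closes by time $z_*-z+\alpha+\tau$. For such a round, Lemma \ref{lem:gate}(a) gives
\begin{equation}\label{eq:phase}
x_i\le x+9(z_*-z)+9\tau+8\le x-9z+X/2 .
\end{equation}
In particular,
\[
x_E-x\le\min\{9E\alpha,X/2\}\le9\min\{E\alpha,X-z\}\le9(z_E-z).
\]
So the server keeps $x-9z\le0$ as long as $z<z_*$. By \eqref{eq:phase}, all iterates of these rounds have $x_i\le X/2$. If $t_0$ is the first time the server has $z\ge z_*$, it follows that $x(t_0)\le X/2$, and Lemma \ref{lem:cross} applies from $t_0$ on.

Hence, for every sequence of learning rates, all outputs from rounds started by time $X/(160\tau)$ have $\|\nabla F\|\ge2\eps$. Finally, $m\ge\zeta_\eps/(21600\,\eps)$, so $\tau\le C\log(1+\eps/\zeta_\eps)$.

\paragraph{Step 3: $cX\nu$ is a barrier if $\nu\ge1/4$.}
On $\RR\times\RR^9$, give every client the loss
\[
f(x,y)=-\psi(x)-8\chi(\|y\|)\cos x+6\|y\|^2 ,
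\]
and start from $x=0$ and $\|y\|=1$. The gap is at most $X+11$. The $xx$, $xy$ and $yy$ blocks of the Hessian have norms at most $9$, $8$ and $20$, so $f$ is $50$-smooth. The noise acts only on $y$ and is uniform on the sphere of radius $\hat\sigma$ in the hyperplane $y^\perp$. At $y=0$ we use any fixed hyperplane.

We have $\nabla_yf=\lambda y$, where $\lambda=\lambda(x,\|y\|)\in[4,20]$. If $\|y\|\le\frac14$ and $x\le X$, then $|\partial_xf|\ge\frac34$. If $\|y\|>\frac14$, then $\|\nabla_yf\|\ge1$. Thus
\begin{equation}\label{eq:big}
\|\nabla F\|^2\ge\tfrac94\eps^2\qquad\text{whenever }x\le X.
\end{equation}
Orthogonality of the noise gives
\[
\|y_{i+1}\|^2=(1-\alpha\lambda_i)^2\|y_i\|^2+\alpha^2\hat\sigma^2 .
\]
So, given the starting point and $\alpha$, the sequence $(x_i,\|y_i\|,\lambda_i)$ is deterministic and common to all clients. In particular, the first coordinate of the SDE has no diffusion term.

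With $q_i=\min\{1,\|y_i\|^2\}$, we have $\|y_{i+1}\|^2\ge q_i-40\alpha+\alpha^2\hat\sigma^2$. Therefore
\begin{equation}\label{eq:q}
\alpha\hat\sigma^2\ge80\quad\Longrightarrow\quad q_i\ge\min\{1,\ q_0+i\alpha^2\hat\sigma^2/2\}.
\end{equation}
Let $\tau=320/\nu$. If $i<E$ and $i\alpha\ge\tau$, then $\alpha\hat\sigma^2=E\alpha\nu^2\ge\tau\nu^2\ge80$ and $i\alpha^2\hat\sigma^2/2\ge\tau^2\nu^2/2\ge1$. Hence every round closes by time $\tau$. Lemma \ref{lem:cross} with $t_0=0$ and \eqref{eq:big} prove the claim.

\paragraph{Step 4: $cXh\nu^2/Q$ is a barrier if $\nu\ge60$.}
For plain FedAvg we use the bounded-variance lower bound of Arjevani et al.\ \cite[Theorem 3]{arjevani}, which is the following statement. There are universal $c_1,c_2>0$ such that, if $\eps^2\le c_1L\Delta$, any randomized algorithm needs at least $c_2L\Delta\sigma^2/\eps^4$ queries to guarantee $\EE\|\nabla F(\hat w)\|\le\eps$. The guarantee is over all dimensions, all $L$-smooth functions with gap at most $\Delta$, and all unbiased gradient oracles of variance at most $\sigma^2$. With identical clients, a strategy is such an algorithm with $QER+1$ queries, counting the output. The claim follows.

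For the SDE we use the instance of Step 3. Put $\Pi_i=\prod_{j=i}^{E-1}(1-\alpha\lambda_j)\in(0,1]$ and $a=\min\{E\alpha,1\}$. The $\Pi_i$ are deterministic given the start of the round, and each client ends at $y_E=\Pi_0y-\alpha\sum_{i<E}\Pi_{i+1}\xi_i$. On the $y$-coordinates we therefore have
\[
M_y=-(1-\Pi_0)y,\qquad V=\frac{\alpha^2}Q\sum_{i<E}\Pi_{i+1}^2\operatorname{Cov}(\xi_i).
\]
Here $1-\Pi_0\le20a$. Each $\operatorname{Cov}(\xi_i)$ has trace $\hat\sigma^2$ and norm at most $\hat\sigma^2/8$. Hence
\begin{equation}\label{eq:V}
V\preceq\tfrac18(\Tr V)I,\qquad
\Tr V\ge\frac{\alpha^2\hat\sigma^2}{Q}\sum_{j<E}(1-20\alpha)^{2j}
\ge\frac{\alpha\hat\sigma^2(1-e^{-40E\alpha})}{40Q}\ge\frac{a^2\nu^2}{80Q}.
\end{equation}
The coefficients have linear growth and are continuous on $\{y\ne0\}$. By \eqref{eq:V} and It\^o's formula, $e^{-t}/\|y(t)\|$ is a nonnegative local supermartingale, so $y=0$ is never reached. In particular, this instance has a global weak solution for every deterministic schedule.

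Let $U=(1+\|y\|^2)^{-1}$, $\phi=aU$ and $K=h\nu^2/Q$. We have $\nabla U=-2U^2y$ and $\nabla^2U=-2U^2I+8U^3yy^T$. By \eqref{eq:V}, the It\^o drift of $U$ is at most
\[
40aU-\frac h2U^2\Tr V\le40\phi-\frac{K\phi^2}{160}\le-\phi+\frac CK .
\]
Since $0\le U\le1$ and both $\nabla U$ and $V$ are bounded,
\begin{equation}\label{eq:occ}
\EE\int_0^t\phi_s\,ds\le1+Ct/K .
\end{equation}

We next show that $\dot x\le275\phi$ whenever $x\in J$.
\begin{itemize}
\item Suppose $\|y\|\le2$. Lemma \ref{lem:gate}(a) with $\tau=320/\nu\le16/3$ gives $\dot x\le\min\{9E\alpha,55\}\le55a\le275\phi$.
\item Suppose $\|y\|>2$. Then $\|y_i\|\ge1$ throughout the round. This follows from \eqref{eq:q} if $\alpha\hat\sigma^2\ge80$. Otherwise $E\alpha<80/\nu^2\le1/45$, and $\|y_i\|\ge(1-20E\alpha)\|y\|\ge1$. Letting $\tau\downarrow0$ in Lemma \ref{lem:gate}(b) gives $\dot x\le0$.
\end{itemize}

To exceed $X$, the absolutely continuous path $x(\cdot)$ must cross $J\cap[0,X]$, which has measure at least $X/7$. This forces $275\int_0^t\phi_s\,ds\ge X/7$. By \eqref{eq:occ} and Markov's inequality, that event has probability at most $1/2$ if $X$ is large and $t\le cKX$. By \eqref{eq:big}, every output then has $\EE\|\nabla F(\hat w)\|^2\ge\frac98\eps^2$.

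\paragraph{Step 5: cases (i) and (ii).}
A maximum of barriers is a barrier, so we may treat the three terms of $T_\eps$ separately. Step 1 gives the first term.

Consider the third term with $Z>0$. If $\sigma/\sqrt E\le\zeta_\eps$, then $Z\le2\zeta_\eps$, so $\log(1+\eps/\zeta_\eps)\le2\log(1+\eps/Z)$ and Step 2 applies. Otherwise, being outside the window means that $\nu\ge1/4$. Then $\eps/2\le Z\le4\nu\eps$, so $1/\log(1+\eps/Z)\le2Z/\eps\le8\nu$ and Step 3 applies.

The second term in the bracket of \eqref{eq:T} is $4h\nu^2/Q$. Step 4 gives it if $\nu\ge60$. If $\nu<60$, it is at most $120Z/\eps\le120/\log(1+\eps/Z)$, so the third term dominates it up to a constant.

\paragraph{Step 6: case (iii).}
In the window, $Z\le2\sigma/\sqrt E<\eps$. Hence $T_\eps\le CX$, and we may assume $R\le X$. By Step 1 and the last paragraph of Step 5, only the third term needs an argument.

Let $\theta=1/(2QER)$ and $\zeta'=\sigma\sqrt\theta$. Give every client the global loss $F$ of Step 2, and let $e_y$ be the unit vector in the $y$-direction. For the clients in group $\pm$, let the noise be $\mp\zeta'e_y$ with probability $1-\theta$, and $\pm\zeta'\frac{1-\theta}\theta e_y$ with probability $\theta$. This noise is centered and has variance at most $\sigma^2$.

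With probability at least $1/2$, the rare value never occurs in $R$ rounds. The run is then a run of the instance in Step 2 with parameters $(\zeta',0)$ in place of $(\zeta,\delta)$. Therefore $\EE\|\nabla F(\hat w)\|^2\ge2\eps^2$ if $R\le cX/\log(1+\eps/\zeta')$. Since $\eps/\zeta'\le\sqrt{8QX}\,\eps/Z$ and $\eps/Z>1$,
\[
\log(1+\eps/\zeta')\le C\log(QL\Delta/\eps^2)\,\log(1+\eps/Z).
\]
This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:diverge}}\label{pf:div}
Here $V=0$ and $\eta=\gamma/2\le1/16$. From a point $w\ge2$, both clients evaluate their gradients only where $F'=1$. Their two steps end at $w-2\eta(1\pm w)\pm\eta^2(1\pm w)$, so
\[
M(w,\eta)=-\gamma+\gamma^2w/4 .
\]
In particular, $M\ge\gamma^2w/8$ whenever $\gamma w\ge8$.

Let $G(t)=\exp(\frac1{16}\int_0^t\gamma^2)$. Since $b<1/2$, we have $G(t)\to\infty$ and $m:=\inf_t\gamma(t)G(t)>0$. Take $W_0>8/m$. As long as $\gamma W\ge8$, the bound on $M$ gives $W_t\ge W_0G(t)$. For FedAvg this holds at grid times, by the inequality $1+x\ge e^{x/2}$ on $[0,1]$. In turn, $W_t\ge W_0G(t)$ implies $\gamma(t)W_t\ge mW_0>8$. By continuity for the SDE, and by induction for FedAvg, both inequalities persist for all time. Hence $W_t\to\infty$, and $W_t\ge64$ throughout, so $F'(W_t)=1$. \qed

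\end{document}
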